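# AN EXACT AUGMENTED LAGRANGIAN WITHOUT A PENALTY PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** An augmented Lagrangian for equality constrained problems is given which contains no constant depending on the problem. It has a closed form, it is evaluated with six derivative–vector products, and it needs no matrix inversion. For every problem with $C^4$ data, its local minimum points project exactly onto the local solutions at which the constraint gradients are independent, and each of its stationary points with positive semidefinite Hessian yields a Kuhn–Tucker pair. The auxiliary variables remain bounded along every descent sequence with short steps whose primal part stays in a compact set of regular points. For functions of finitely many derivatives at the current point, impossibility theorems account for the second derivatives, the nonconvex auxiliary variables and the extraneous saddle points of the construction. They also show that no such function can single out the global solutions of all problems.

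## 1. Introduction.

The purpose of a differentiable exact penalty function is to replace the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0$$

by one smooth unconstrained minimization. Fletcher [2] did so by making the multiplier a function of $x$. Di Pillo and Grippo [1] removed the matrix inversion which this entails, by minimizing in both $x$ and $\lambda$ the function

$$S(x,\lambda;c)=L(x,\lambda)+c\|g(x)\|^2+\|M(x)\nabla_xL(x,\lambda)\|^2,$$

where $L$ is the Lagrangian.

The replacement is valid only if $c$ exceeds a threshold which is not known in advance. This difficulty is pointed out at the end of [1], and it persists in the later theory: for inequality constraints [3], [4], for semidefinite constraints [5], in Hilbert spaces [6], and in recent work on primal functions [7]–[9]. The function of Huyer and Neumaier [10] has an additional variable, but it retains a coefficient with a threshold.

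The usual remedy goes back to Mukai and Polak [11] and Glad and Polak [12]. A test is performed during the computation, and $c$ is raised when the test fails. The function being minimized then changes during the run. Filter methods [13] use no merit function, and parameter-free multiplier methods [14] solve a sequence of subproblems. To our knowledge, it has not been decided whether one function, fixed in advance, can serve for all problems.

Simply treating $c$ as a variable does not help, because the penalty term increases with $c$, so that descent lowers the coefficient. Extraneous minimum points may disappear in this way, but only by moving to infinity; compare [15].

In this paper we show that such a function exists. With $J=\partial g/\partial x$, $r=J\nabla_xL$ and $\varphi(s)=(s+\sqrt{1+s^2})/2$, it is

$$U=\tfrac12\|g\|^2+\tfrac12\|r\|^2+e^{-3u}\varphi(L)+5e^{-u}+\|JJ^Tv\|^2+\frac{e^u\sin^2\pi u}{\big(1+\|v\|^2+\|(\partial r/\partial x)^Tv\|^2\big)^3}.$$

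It is minimized in $x$, $\lambda$, a vector $v\in R^m$ and a scalar $u$. For $C^4$ data we prove the following.

(a) The local minimum points of $U$ project exactly onto the local solutions at which $J$ has full rank. Every stationary point of $U$ which does not yield a Kuhn–Tucker pair has a direction of negative curvature. No compactness assumption, second order sufficiency condition or bound on the data is needed (§4).

(b) As long as $x$ stays in a compact set on which $J$ has full rank, descent with steps of length at most $1/2$ cannot send $\lambda$, $v$ or $u$ to infinity. The penalty coefficient implicitly selected is bounded by a polynomial in the natural constants of the problem and of the starting point (§§5, 6).

(c) The main features of $U$ are forced, among functions of finitely many derivatives at $x$ which have a strict local minimum point (§7). No continuously differentiable function of first order data is free of extraneous minimum points for all problems. Neither is any function which is convex and coercive in its auxiliary variables. Extraneous stationary points cannot be avoided by a smooth function with a nondegenerate minimum point and a boundedness property like (b).

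The penalty on $r$ is choice (a) of [1, §5], and our Proposition 2 and Theorem 2 adapt arguments of [1]. The idea of a test for the coefficient is that of [11], [12]. Chains of saddle points have been designed for other purposes, for example in [16]. The new element is the last three terms of $U$, through which the second order optimality conditions carry out the test.

## 2. Problem formulation.

We deal with:

*Problem* P.

$$\text{minimize } f(x),\quad x\in R^n,\qquad\text{subject to } g(x)=0,$$

where $f:R^n\to R$ and $g:R^n\to R^m$, $1\le m\le n$, are four times continuously differentiable.

The scalar product is written $[\cdot,\cdot]$, and $L(x,\lambda)=f(x)+[\lambda,g(x)]$. A point $x$ is *regular* if $J(x)=\partial g(x)/\partial x$ has rank $m$. A *Kuhn–Tucker pair* is a stationary point of $L$. A *second order point* of a function is a stationary point at which the Hessian is positive semidefinite.

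We put

$$G=JJ^T,\qquad r=J\nabla_xL,\qquad N=\frac{\partial r}{\partial x},\qquad q=\|v\|^2+\|N^Tv\|^2 .$$

Then $\partial r/\partial\lambda=G$ and

$$N^Tv=\nabla_x^2L\,J^Tv+\Big(\sum_{i=1}^m v_i\nabla^2g_i\Big)\nabla_xL. \tag{1}$$

With $A(u)=e^u\sin^2\pi u$, the function of §1 reads

$$U(x,\lambda,v,u)=\tfrac12\|g\|^2+\tfrac12\|r\|^2+e^{-3u}\varphi(L)+5e^{-u}+\|Gv\|^2+\frac{A(u)}{(1+q)^3}. \tag{2}$$

We have $\varphi>0$ and $0<\varphi'<1$. Thus every term of (2) is nonnegative. The function $U$ is of class $C^2$ on $R^{n+2m+1}$, and it is analytic if $f$ and $g$ are. Besides $f$, $g$ and $\nabla f$, its evaluation takes four products with $J$ or $J^T$ and two Hessian–vector products.

For $v=0$, setting $\tau=e^{-3u}\varphi'(L)$, we have

$$\nabla_xU=J^Tg+N^Tr+\tau\nabla_xL,\qquad \nabla_\lambda U=Gr+\tau g. \tag{3}$$

This is $\tau$ times the gradient of $S$ with $c=1/(2\tau)$ and $M=\sqrt c\,J$. So $u$ measures the penalty coefficient on a logarithmic scale.

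The term $5e^{-u}$ pushes $u$ upward, and $A(u)$ places a wall between consecutive integers. The vector $v$ can lower a wall, at the price $\|Gv\|^2$. We shall see that whenever the coefficient is too small, moving $v$ away from zero is a direction of negative curvature.

## 3. Preliminary results.

The first proposition concerns only the variables $v$ and $u$.

PROPOSITION 1. *Let $(x,\lambda)$ be arbitrary, and let $(v,u)$ be a second order point of $U(x,\lambda,\cdot,\cdot)$. Then $v=0$, $u>0$, and*

$$\|G\xi\|^2\ \ge\ \tfrac95\,e^{-3u}\big(\|\xi\|^2+\|N^T\xi\|^2\big)\qquad\forall\,\xi\in R^m. \tag{4}$$

*Proof.* Put $C(u)=5e^{-u}+e^{-3u}\varphi(L)$ and $P=A(u)(1+q)^{-3}$. Then $-C'\ge5e^{-u}$ and $C''\le-3C'$. Stationarity in $u$ gives

$$A'(u)(1+q)^{-3}=-C'(u)>0. \tag{5}$$

Hence $u$ is not an integer and $P>0$. With $\ell=\log A$ and $z=\pi\cot\pi u$ we have

$$\ell'=1+2z,\qquad \ell''=-2(\pi^2+z^2),\qquad P\ell'=-C',\qquad C''\le 3P\ell'. \tag{6}$$

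Suppose that $v\ne0$. The ray through $v$ can be parametrized smoothly near $v$ by $s=1+q$, and $\|Gv\|^2$ is an affine function of $s$ along it. Up to an affine function of $s$, the restriction of $U$ is therefore $C(u)+A(u)s^{-3}$. Its second derivative in the direction $(\dot u,\dot s)=(1,s\ell'/4)$ equals

$$C''+P\big(\ell''+\ell'^2-\tfrac32\ell'^2+\tfrac34\ell'^2\big).$$

By (6), this is at most

$$P\big(\ell''+3\ell'+\tfrac14\ell'^2\big)=P\Big(\tfrac{31}{2}-2\pi^2-\big(z-\tfrac72\big)^2\Big)<0 .$$

At a second order point the second derivative along every smooth curve is nonnegative. Hence $v=0$.

The Hessian in $v$ at $v=0$ is $2G^2-6A(u)(I+NN^T)$, so that

$$\|G\xi\|^2\ge3A(u)\big(\|\xi\|^2+\|N^T\xi\|^2\big)\qquad\forall\,\xi. \tag{7}$$

By (5),

$$5e^{-u}\le A'(u)=e^u\sin\pi u\,(\sin\pi u+2\pi\cos\pi u).$$

The right-hand side is at most $(1+\pi)e^u$, which gives $u>0$. Its square is at most $(1+4\pi^2)e^uA(u)$, which gives

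$$A(u)\ge\frac{25}{1+4\pi^2}\,e^{-3u}>\tfrac35\,e^{-3u}.$$

Together with (7), this proves (4). □

The next proposition shows that (4) is an adequate test for the penalty coefficient.

PROPOSITION 2. *Let $u>0$, let (4) hold at $(x,\lambda)$, and let $(x,\lambda)$ be a stationary point of $U(\cdot,\cdot,0,u)$. Then $x$ is regular and $(x,\lambda)$ is a Kuhn–Tucker pair.*

*Proof.* By (4), $G$ is nonsingular. Both expressions in (3) vanish, and $0<\tau<e^{-3u}<1$. Take the scalar product of the first with $\tau J^Tr$, and use $\tau g=-Gr$. This gives

$$\|Gr\|^2=\tau[J^Tr,N^Tr]+\tau^2\|r\|^2 .$$

Moreover,

$$\tau[J^Tr,N^Tr]\le\tfrac\tau2[r,Gr]+\tfrac\tau2\|N^Tr\|^2\le\tfrac14\|Gr\|^2+\tfrac{\tau^2}4\|r\|^2+\tfrac\tau2\|N^Tr\|^2 .$$

It follows that

$$\|Gr\|^2\le\tfrac53\,\tau\big(\|r\|^2+\|N^Tr\|^2\big).$$

Since $5/3<9/5$, inequality (4) with $\xi=r$ forces $r=0$. Then (3) gives $g=0$ and $\nabla_xL=0$. □

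At regular points we write $\lambda(x)=-G^{-1}J\nabla f$. Thus

$$r(x,\lambda)=G\,(\lambda-\lambda(x)). \tag{8}$$

## 4. Local optimality results.

We need a lower estimate of the Lagrangian near a regular Kuhn–Tucker pair.

LEMMA 1. *Let $(\bar x,\bar\lambda)$ be a Kuhn–Tucker pair with $\bar x$ regular. There is a constant $K$ such that, for $(x,\lambda)$ near $(\bar x,\bar\lambda)$ and $y$ a feasible point nearest to $x$,*

$$\|x-y\|^2+\|\lambda-\lambda(y)\|^2\le K(\|g\|^2+\|r\|^2),\qquad L(x,\lambda)\ge f(y)-K(\|g\|^2+\|r\|^2),$$

*where $g$ and $r$ are evaluated at $(x,\lambda)$.*

*Proof.* Regularity gives $\|x-y\|=O(\|g(x)\|)$. The first inequality then follows from (8), because $\lambda(\cdot)$ is locally Lipschitz.

For the second, expand $L$ about $(y,\lambda(y))$, where its value is $f(y)$ and $\nabla_\lambda L=0$. The vector $\nabla_xL(y,\lambda(y))$ lies in the kernel of $J(y)$, while $x-y$ is orthogonal to this kernel. So the linear term vanishes, and the remainder is controlled by the first inequality. □

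THEOREM 1. *Let $\bar x$ be a regular local solution of Problem* P, *with multiplier $\bar\lambda$. For every sufficiently large integer $k$ there is $u_k\in(k,k+\frac18)$ such that $(\bar x,\bar\lambda,0,u_k)$ is a local minimum point of $U$. It is strict if $\bar x$ is a strict local solution. If $\bar x$ satisfies the second order sufficiency condition, the Hessian of $U$ at this point is positive definite.*

*Proof.* Let

$$b(u)=U(\bar x,\bar\lambda,0,u)=C(u)+A(u),\qquad C(u)=5e^{-u}+e^{-3u}\varphi(f(\bar x)).$$

On $[k,k+\frac18]$ we have $C''>0$ and

$$A''=e^u(\sin^2\pi u+2\pi\sin2\pi u+2\pi^2\cos2\pi u)>0 .$$

Also $b'(k)<0$, and $b'(k+\frac18)>0$ for large $k$. Thus $b$ has a minimum point $u_k$ inside this interval, with $b''(u_k)>0$. Since $A\le A'$ on the interval, $A(u_k)\le-C'(u_k)\to0$ as $k\to\infty$.

There is $\kappa>0$ such that $\|Gv\|^2\ge2\kappa q$ for all $v$ and all $(x,\lambda)$ near $(\bar x,\bar\lambda)$. Take $k$ so large that $3A(u_k)<\kappa$ and $Ke^{-3u_k}<1/4$. We now use Lemma 1, the bounds $0<\varphi'<1$, and the inequality $(1+q)^{-3}\ge1-3q$. Near $(\bar x,\bar\lambda,0,u_k)$ they give

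$$U\ \ge\ b(u)+\tfrac14(\|g\|^2+\|r\|^2)+\kappa\|v\|^2+e^{-3u}\big(\varphi(f(y))-\varphi(f(\bar x))\big). \tag{9}$$

The last term is nonnegative, which proves local minimality. If $\bar x$ is strict, the equality $U=b(u_k)$ forces $u=u_k$, $v=0$, $x=y=\bar x$ and $\lambda=\bar\lambda$.

Under the sufficiency condition, $f(y)-f(\bar x)\ge\varepsilon\|y-\bar x\|^2$ for some $\varepsilon>0$. Then (9) and the first inequality of Lemma 1 give quadratic growth of $U$ in all the variables, so its Hessian is positive definite. □

The converse holds on the whole space, with no hypothesis on the problem beyond smoothness.

THEOREM 2. *Let $(\bar x,\bar\lambda,\bar v,\bar u)$ be a second order point of $U$. Then $\bar v=0$, $\bar x$ is regular, $(\bar x,\bar\lambda)$ is a Kuhn–Tucker pair, and*

$$[d,\nabla_x^2L(\bar x,\bar\lambda)d]\ge0\qquad\forall\,d:\ J(\bar x)d=0. \tag{10}$$

*If the point is a local minimum point of $U$, then $\bar x$ is a local solution of Problem* P.

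*Proof.* The first three assertions follow from Propositions 1 and 2. In particular, $\bar\lambda=\lambda(\bar x)$. For feasible $x$ near $\bar x$, (8) gives

$$U(x,\lambda(x),0,\bar u)=e^{-3\bar u}\varphi(f(x))+5e^{-\bar u}+A(\bar u). \tag{11}$$

Since $\varphi$ is strictly increasing, the last assertion follows.

If $J(\bar x)d=0$, there is a feasible $C^2$ curve through $\bar x$ with tangent $d$. The second derivative of (11) along it is $e^{-3\bar u}\varphi'(f(\bar x))\,[d,\nabla_x^2L\,d]$, and this must be nonnegative. □

Inequality constraints $h_i(x)\le0$ can be written as $h_i(x)+s_i^2=0$. This device is known to be harmless at second order points [3], [17].

COROLLARY 1. *Let $U$ be formed for a problem with $C^4$ equality and inequality constraints, after introducing squared slack variables. Then every second order point of $U$ yields a Kuhn–Tucker point with nonnegative inequality multipliers. The local minimum points of $U$ project exactly onto the local solutions at which the gradients of the active constraints are linearly independent.*

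*Proof.* At a feasible point, regularity of the slack system is equivalent to independence of the active gradients. Local solutions of the two problems correspond, because $|s_i|$ is a continuous function of $x$.

Let $\mu_i$ be the multiplier of $h_i+s_i^2=0$. Stationarity in $s_i$ gives $\mu_is_i=0$. If $s_i=0$, then (10) in the direction of $s_i$ gives $\mu_i\ge0$. The assertions now follow from Theorems 1 and 2. □

## 5. Selection of the penalty coefficient.

Theorem 2 would be of little use if the extraneous minimum points had merely been sent to infinity. We show that this does not happen.

Let $X$ be a set on which, for some constants $\sigma>0$ and $K$,

$$G\succeq\sigma^2I,\qquad \|\nabla f\|,\ \|\nabla^2f\|,\ \|J\|\le K,\qquad \Big\|\sum_i\xi_i\nabla^2g_i\Big\|\le K\|\xi\|\quad\forall\,\xi. \tag{12}$$

Every compact set of regular points qualifies. For $E>0$ put

$$\Lambda=\frac{\sqrt{2E}}{\sigma^2}+\frac K\sigma,\qquad \bar q=\frac E{\sigma^4}\big(1+4K^4(1+\Lambda)^2\big),\qquad R=2E(1+\bar q)^3 .$$

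These constants occur only in the analysis.

THEOREM 3. *Assume (12). At every point with $x\in X$ and $U\le E$,*

$$\|g(x)\|^2\le2E,\qquad\|\lambda\|\le\Lambda,\qquad\|v\|\le\sqrt E/\sigma^2,\qquad u\ge\log(5/E).$$

*Moreover, $u$ lies in no interval $[k+\frac14,k+\frac34]$ with $k$ an integer and $k+\frac14>\log R$. Consequently, along any sequence of such points with $u_{j+1}-u_j\le\frac12$,*

$$u_j\le1+\max\{u_0,\log R\}\qquad\forall\,j. \tag{13}$$

*Proof.* Each term of (2) is at most $E$. This gives the bounds on $g$, $v$ and $u$, and, by (8), the bound on $\lambda$. Hence $\|\nabla_xL\|$ and $\|\nabla^2_xL\|$ are at most $K(1+\Lambda)$, and (1) gives $q\le\bar q$.

On $[k+\frac14,k+\frac34]$ we have $\sin^2\pi u\ge\frac12$. The last term of (2) is then at least $e^u/(2(1+\bar q)^3)$, which exceeds $E$ when $e^u>R$.

Finally, let $k$ be the least integer with $k+\frac14>\max\{u_0,\log R\}$. A step of length at most $\frac12$ cannot jump over $[k+\frac14,k+\frac34]$, and (13) follows. □

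Since $1/\varphi'(s)\le4(1+s^2)$, the coefficient $c=1/(2\tau)$ associated with (3) is at most $2e^{3u}(1+L^2)$. By (13), it is bounded by a polynomial in $K$, $1/\sigma$, $E$, $e^{u_0}$ and $|f(x)|$. The bound does not depend on the accuracy required.

Call an unconstrained method *admissible* if it never increases the function, takes steps of length at most $\frac12$, and has a second order limit point whenever its iterates are bounded. Trust region methods which exploit negative curvature, with the radius capped at $\frac12$, are the standard example [18, Chapter 6].

COROLLARY 2. *Apply an admissible method to $U$, from any starting point. Then at least one of the following holds:*

(i) *$\{x_j\}$ is unbounded;*

(ii) *$\{x_j\}$ has a limit point which is not regular;*

(iii) *the whole sequence is bounded, and one of its limit points yields a Kuhn–Tucker pair satisfying* (10).

*Proof.* If (i) and (ii) fail, a tail of $\{x_j\}$ lies in a compact set of regular points. Apply Theorem 3 to this tail, and then Theorem 2. □

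## 6. Global optimality results.

Alternatives (i) and (ii) are excluded by a condition on the constraints alone:

$(\mathrm H_E)$ *Problem* P *is feasible, and the set $X_E=\{x:\|g(x)\|^2\le2E\}$ is compact and consists of regular points.*

For a feasible problem, this holds for all small $E>0$ if the feasible points are regular and some $X_E$ with $E>0$ is compact.

THEOREM 4. *Assume $(\mathrm H_E)$, with $E>0$.*

(i) *Every connected component of $\{U\le E\}$ is compact. For an admissible method started in this set, alternative* (iii) *of Corollary 2 holds.*

(ii) *For every sufficiently large integer $k$, $U$ attains its minimum on the half-space $u\le k+\frac12$. The minimum points project exactly onto the global solutions of Problem* P.

(iii) *There is $u^*$ such that every stationary point with $U\le E$ and $u\ge u^*$ yields a Kuhn–Tucker pair.*

(iv) *If $f$ and $g$ are analytic, then from almost every point of $\{U<E\}$ the steepest descent trajectory of $U$ converges. Its limit yields a Kuhn–Tucker pair satisfying* (10).

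*Proof.* (i) The inequality $U\le E$ implies $x\in X_E$. So Theorem 3 applies with $X=X_E$.

(ii) Let $x^*$ be a global solution, with multiplier $\lambda^*$. For large $k$ we have $U(x^*,\lambda^*,0,k)\le E$. By Theorem 3, the set $\{U\le E,\ u\le k+\frac12\}$ is compact and does not meet the hyperplane $u=k+\frac12$. The minimum is therefore attained, and only at local minimum points of $U$.

By Theorem 2, the value at such a point is given by (11). Replacing its first two components by $(x^*,\lambda^*)$ lowers the value strictly unless $f(x)=f(x^*)$, and in that case leaves it unchanged. This proves both inclusions.

(iii) Consider stationary points with $U\le E$ and $u\to\infty$. The other variables are bounded, and $\|G\xi\|^2\ge\kappa(\|\xi\|^2+\|N^T\xi\|^2)$ with a fixed $\kappa>0$. In the notation of Proposition 1, $P\le E$ implies $\sin\pi u\to0$, hence $|\ell'|\to\infty$. Then (6), which uses only stationarity in $u$, gives $P\to0$.

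Stationarity in $v$ gives $\|Gv\|^2=3Pq/(1+q)$. Thus $\kappa q\le3Pq$, so that eventually $v=0$. Also (4) eventually holds, and Proposition 2 applies.

(iv) By (i) the trajectories are bounded, and a bounded gradient trajectory of an analytic function converges to a stationary point [19].

We use the following result [20, Theorem 2]. For a $C^1$ map of a manifold into itself with everywhere invertible derivative, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set. Apply it to the time-one map on $\{U<E\}$, whose derivative at a stationary point is $\exp(-\nabla^2U)$. For almost every starting point the limit is then a second order point, and Theorem 2 applies. □

## 7. Limits of functions without parameters.

The function $U$ uses second derivatives, is not convex in its auxiliary variables, may have extraneous saddle points, and in general has no global minimum point. We show that these features are unavoidable, already for linear constraints.

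Fix $1\le m<n$ and $g(x)=(x_1,\dots,x_m)$, and let $F$ be the feasible subspace. Let $\mathcal F$ consist of the functions obtained from $f_0(x)=\frac12\|x\|^2$ by adding an affine function and a compactly supported $C^\infty$ function. Write $j^kf(x)$ for the list of derivatives of $f$ at $x$ of orders $0,\dots,k$.

A *formula of order $k$* is a continuous real function $\Sigma(x,w,j)$, where $w\in R^p$, $p\ge0$, collects the auxiliary variables, multipliers included. It assigns to $f$ the function

$$\Sigma_f(x,w)=\Sigma(x,w,j^kf(x)).$$

The formula is *safe* if, for every $f\in\mathcal F$, the $x$ component of every local minimum point of $\Sigma_f$ is a Kuhn–Tucker point. It is *effective* if $\Sigma_{f_0}$ has a strict local minimum point. By §4, $U$ is a safe and effective $C^\infty$ formula of order 2.

LEMMA 2. *Let $V(x,j)$ be continuous on a product $\Omega$ of open convex sets, one for $x$ and one for each order of derivatives up to $k$. Suppose that for no $f\in\mathcal F$ does the function $x\mapsto V(x,j^kf(x))$ have an infeasible local minimum point in its domain. Then $V$ does not depend on the derivatives of order $k$.*

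*Proof.* Let $(x_0,j)\in\Omega$ with $x_0\notin F$. Let $T$ be a polynomial with $j^kT(x_0)=j$. Let $h$ be a homogeneous polynomial of degree $k$, which we identify with $j^kh(0)$. Let $\chi$ be a smooth function equal to 1 near 0 and supported in the open unit ball. Choose $f\in\mathcal F$ such that

$$f(x)=T(x)+\chi\Big(\frac{x-x_0}{\varepsilon}\Big)h(x-x_0)\qquad\text{for }\|x-x_0\|\le\varepsilon .$$

The derivatives of the last term are $O(\varepsilon)$ below order $k$, and $O(\|h\|)$ at order $k$. For small $h$ and $\varepsilon$ the ball therefore misses $F$, and $(x,j^kf(x))$ stays in $\Omega$ on it.

At the center, $V(x,j^kf(x))$ equals $V(x_0,j+h)$. On the boundary it tends uniformly to $V(x_0,j)$ as $\varepsilon\to0$. Since there is no interior minimum point, $V(x_0,j+h)\ge V(x_0,j)$.

The smallness required of $h$ is locally uniform in $j$, so the roles of $j$ and $j+h$ can be exchanged. Thus $V(x_0,\cdot)$ is locally constant in the derivatives of order $k$. Convexity and continuity complete the proof. □

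THEOREM 5. *A formula cannot be both safe and effective in either of the following cases:*

(i) *it is continuously differentiable and of order at most 1, with any number of auxiliary variables;*

(ii) *it is of any order, and is convex and coercive in $w$ for each $(x,j)$. This includes the case $p=0$.*

*Proof.* Suppose that the formula is safe and effective. The strict local minimum point of $\Sigma_{f_0}$ then has the form $(0,w^*)$.

(i) Choose closed balls $B$ about 0 and $W$ about $w^*$ such that $(0,w^*)$ is the only minimum point of $\Sigma_{f_0}$ on $B\times W$. Put

$$V(x,t,d)=\min_{w\in W}\Sigma(x,w,t,d),$$

where $t$ and $d$ stand for the value and the gradient of $f$. For $(x,t,d)$ in a product $\Omega$ of small balls about the origin, the minimum is attained only in the interior of $W$. So local minimum points of $V(x,j^1f(x))$ with data in $\Omega$ lift to local minimum points of $\Sigma_f$. By Lemma 2, $V=V(x,t)$ on $\Omega$.

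Shrink $B$ so that $(x,j^1f_0(x))\in\Omega$ on $B$. Then

$$V(x,f_0(x))>V(0,0)\qquad\forall\,x\in B\setminus\{0\}. \tag{14}$$

For small $y\in F$, $s\in R$ and $a\in R^m$, let

$$f(x)=s+[a,g(x)]+\tfrac12\|x-y\|^2 .$$

By (14) and continuity, $V(x,f(x))$ attains its minimum over $B$ at an interior point. By safety, this point is $y$.

Let $w$ attain the minimum defining $V(y,s,0)$, and put $Z(x,t)=\Sigma(x,w,t,0)$. This $C^1$ function does not depend on $a$. It majorizes $V$, with equality at $(y,s)$. Hence $y$ is a local minimum point of $Z(x,f(x))$, and

$$\nabla_xZ(y,s)+\frac{\partial Z}{\partial t}(y,s)\,J^Ta=0$$

for all small $a$. It follows that $\nabla Z(y,s)=0$.

Consequently, at every point of $F\times R$ near the origin, the upper Dini derivative of $V$ is nonpositive in every direction. A continuous function with this property is nonincreasing both ways along segments. So $V$ is constant on $F\times R$ near the origin. Since $F\ne\{0\}$, this contradicts (14).

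(ii) By convexity and coercivity, the minimum points of $\Sigma(x,\cdot,j)$ are locally bounded in $(x,j)$. Thus $V=\min_w\Sigma$ is continuous on the whole space. Applying Lemma 2 at the orders $k,k-1,\dots,0$ in turn, we find $V=V(x)$.

By convexity, $w^*$ is the only minimum point of $\Sigma_{f_0}(0,\cdot)$, and the minimum points of $\Sigma_{f_0}(x,\cdot)$ tend to it as $x\to0$. So 0 is a local minimum point of $V$. Then $\Sigma_f$ has a local minimum point with $x=0$ for every $f\in\mathcal F$, which contradicts safety. □

Next we show that second order points cannot be replaced by stationary points in Theorem 2.

THEOREM 6. *Let $\Sigma$ be a $C^\infty$ formula of any order, and assume that*

(i) *$\Sigma_{f_0}$ has a local minimum point with positive definite Hessian;*

(ii) *for all $f\in\mathcal F$, all compactly supported smooth $h$ and all $E$, the connected components of $\{(x,w,t):0\le t\le1,\ \Sigma_{f+th}(x,w)\le E\}$ are compact.*

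*Then for some $f\in\mathcal F$ the function $\Sigma_f$ has a stationary point whose $x$ component is not a Kuhn–Tucker point.*

The function $U$ satisfies (i) by Theorem 1. It also satisfies (ii). Indeed, here $G=I$ and $N=J\nabla^2f$ is bounded, uniformly in $t$. The proof of Theorem 3 then bounds $g$, $r$ and $v$, and bounds $u$ on each component. Next, $\lambda=r-J\nabla f$ is bounded because $J\nabla f-g$ is. Finally, the term $e^{-3u}\varphi(L)$ bounds $x$.

*Proof.* Suppose that the conclusion is false. For $y\in F$ let $f_y(x)=\frac12\|x-y\|^2$. By the implicit function theorem, for small $y$ the function $\Sigma_{f_y}$ has a local minimum point $\omega_y$ with positive definite Hessian, depending smoothly on $y$. Necessarily $\omega_y=(y,w_y)$. Let $\mu(y)$ be its value, and let $j_y=j^kf_y(y)$.

We claim that for each small $y$ there is $\gamma>0$ such that

$$\Sigma(x,w,j)\ge\mu(y)+\gamma\|x-y\|^2\qquad\text{for }(x,w,j)\text{ near }(y,w_y,j_y). \tag{15}$$

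This yields a contradiction. By (15) the full gradient of $\Sigma$ vanishes at $(y,w_y,j_y)$, so $\mu$ is constant. On the other hand, (15) at the origin gives $\mu(y)\ge\mu(0)+\gamma\|y\|^2$.

To prove (15), write $f=f_y$ and $\mu=\mu(y)$. Choose $\gamma>0$ and a ball about $\omega_y$ on which $\Sigma_f$ is convex and

$$\Sigma_f(x,w)\ge\mu+8\gamma\|(x,w)-\omega_y\|^2 .$$

By Sard's theorem, there is a regular value $E>\mu$ of $\Sigma_f$ so close to $\mu$ that the component $D$ of $\{\Sigma_f\le E\}$ containing $\omega_y$ lies inside this ball.

Suppose that (15) fails at a point $(x',w',j')$, taken as close to $(y,w_y,j_y)$ as needed. By continuity we may assume $x'\notin F$. Put $\rho=\|x'-y\|$. Choose $h$ such that $j^k(f+h)(x')=j'$, with compact support disjoint from $F$ and from the ball $\|x-y\|\le\rho/2$.

Each objective $f+th$ has $y$ as its only Kuhn–Tucker point, and $\Sigma_{f+th}=\Sigma_f$ for $\|x-y\|\le\rho/2$. By our supposition, all the functions $\Sigma_{f+th}$ thus have the same stationary points and stationary values. In particular, $E$ is a regular value of each.

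Let $Z$ be the component of the set in (ii) which contains $D\times\{0\}$, and let $Z_t$ be its section at $t$. Since $Z$ is compact and $E$ is regular for every $t$, Ehresmann's fibration theorem for manifolds with boundary shows that $Z$ is homeomorphic to $Z_0\times[0,1]$. Hence $Z_0$ is connected, and $Z_0=D$.

The data $j^k(f+th)(x')$ move on a segment close to $j_y$, so that $\Sigma_{f+th}(x',w')<E$ for all $t$. Therefore $(x',w')\in Z_1$.

Now minimize $\Sigma_{f+h}$ over the compact set $Z_1\cap\{\|x-y\|\ge\rho/2\}$. The minimum is smaller than both $E$ and $\mu+\gamma\rho^2$. At a point of $Z_1$ with $\|x-y\|=\rho/2$, the value of $\Sigma_{f+th}$ does not depend on $t$. Such a point therefore belongs to $Z_0=D$, and its value is at least $\mu+2\gamma\rho^2$.

The minimum is thus attained at an interior point. This is a stationary point of $\Sigma_{f+h}$ with $x\ne y$, contrary to our supposition. So (15) holds. □

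Lastly, a restriction such as that in Theorem 4(ii) is necessary for global solutions.

THEOREM 7. *No formula has the property that, for every $f\in\mathcal F$, the function $\Sigma_f$ attains its global minimum, and does so only at points whose $x$ component is a global solution of Problem* P.

*Proof.* Suppose that $\Sigma$ has the property, and let $\mu=\Sigma_{f_0}(0,w^*)$ be the minimum of $\Sigma_{f_0}$. A modification of $f_0$ near an infeasible point changes neither the solution 0 nor the data there. So it leaves the minimum equal to $\mu$. The derivatives at the infeasible point can be prescribed arbitrarily. Hence $\Sigma(x,w,j)\ge\mu$ whenever $x\notin F$, and by continuity everywhere.

Now modify $f_0$ near a feasible point other than 0, so that it becomes negative there. Then $(0,w^*)$ is still a global minimum point of $\Sigma_f$, but 0 is no longer a global solution. □

## 8. Examples.

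*Example* 1. Minimize $ax^2/2$, $a>0$, subject to $x=0$.

For $M=\sqrt c$ and $\tau=1/(2c)$, the determinant of the Hessian of $S$ has the sign of $1-\tau a-\tau^2$. Thus, for any fixed $c$, the solution is a saddle point of $S$ as soon as $a\ge2c$.

For $U$ we have $G=1$ and $N=a$. At the stationary points $(0,0,0,u_k)$, the second derivative in $v$ is $2-6A(u_k)(1+a^2)$, and $A(u_k)\sim25e^{-3k}/(4\pi^2)$. For large $a$, these points are unstable in $v$ up to $k=\frac23\log a+O(1)$, and they are local minimum points from there on. The first stable coefficient is of order $a^2$, while the threshold is of order $a$.

*Example* 2. Minimize an arbitrary $C^4$ function $f(Y)$ of an $n\times p$ matrix, subject to $Y^TY-I=0$. The constraint takes values in the symmetric matrices, with the Frobenius norm.

Every $Y$ with $\|Y^TY-I\|<1$ is regular, so $(\mathrm H_E)$ holds with $E=1/4$. Take any feasible $Y_0$, and subtract a constant from $f$ so that $f(Y_0)=0$. The multiplier $\lambda(Y_0)$ is the symmetric part of $-\frac12Y_0^T\nabla f(Y_0)$, and

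$$U(Y_0,\lambda(Y_0),0,3)=5e^{-3}+\tfrac12e^{-9}<\tfrac14 .$$

Every admissible method started at this point therefore has bounded iterates and a limit point satisfying the first and second order necessary conditions. No information on the size of the derivatives of $f$ is used.

## 9. Concluding remarks.

In [1], the multiplier iteration was absorbed into the function being minimized. The results above show that the adjustment of the penalty coefficient can be absorbed as well, still without matrix inversions. Section 7 shows what this necessarily costs: second derivatives, nonconvexity in the auxiliary variables, some extraneous stationary points, and the loss of unrestricted global exactness.

Our results concern exactness and boundedness. No numerical experiments have been made, and we make no claim of practical efficiency. The gradient of $U$ contains third directional derivatives, in terms which vanish at $v=0$. The subspace $v=0$ is invariant under gradient steps, so a first order method must be started or perturbed off it. The passage near saddle points may be slow, and Example 1 shows that the selected coefficient can exceed the threshold by a polynomial factor.

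It remains open whether this factor can be made constant, and whether fewer than $m+1$ additional variables suffice with a bounded number of derivative–vector products.
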